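# The Exact Price of Defending Stochastic Bandits against Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who sees the chosen arm can hijack standard bandit algorithms at logarithmic cost. We determine how much regret a learner must accept to prevent this, with the exact leading constant on each instance. The answer extends the Lai–Robbins and Graves–Lai constants by coupling relative entropy with optimal transport. It covers bounded, discrete and sub-Gaussian rewards, general attack costs, and budgets from zero to $T^{1-\delta}$. The arms may have any structure, subject to a boundary condition that we verify for standard models. One attack proves the lower bound for all learners, and one learner attains it while withstanding all attackers. We also obtain the exact regret under attack for unstructured bandits, and the exact cost of hijacking asymptotically optimal Bernoulli learners.

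## 1 Introduction

A bandit algorithm earns low regret by abandoning poor arms quickly, which also makes it easy to mislead. Jun, Li, Ma and Zhu [1] made this precise in a model with three parties. The learner Bob pulls an arm, the world draws a reward, and the attacker Alice sees both and alters the reward before Bob receives it. They showed that a total alteration of $O(\log T)$ makes $\epsilon$-greedy and UCB play an arm of Alice's choice almost always. They asked about other learners, linear bandits, bounded and discrete rewards, lower bounds, and defenses.

Behind these questions lies the trade-off between Bob's regret and Alice's cost. Later work found its order of magnitude for several classes [5–10]. Without Alice, however, the optimal regret is known exactly, instance by instance [2–4]. To our knowledge, no such theory has been available for this attacker, even with two Gaussian arms.

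Our main contribution is this theory. Suppose Bob must withstand a budget $B$. Let the arms have laws $m_i$ and gaps $\Delta_i$. His optimal regret in the absence of an attack is, to first order, the least value of $\sum_i n_i\Delta_i$ over pull counts $n$ with the following property. There is no world $\nu$ in which the best arm of $m$ keeps its law but is suboptimal, and no laws $Q_i$, such that
$$
\sum_i n_i\,\mathrm{KL}(Q_i\|\nu_i)\le\log T
\qquad\text{and}\qquad
\sum_i n_i\,W(Q_i,m_i)\le B .
$$
Here $W$ is the optimal transport cost induced by Alice's cost function. Chance takes the rewards from $\nu$ to $Q$, and Alice pays to take them from $Q$ to $m$. We prove this for general security requirements, which may depend on the world, the target arm and the success probability.

The theory gives explicit answers in the standard models.

- **Gaussian arms.** With $L_i=\sigma^2\log T/\Delta_i$, the optimal regret is asymptotic to
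$$\sum_{i:\Delta_i>0}\Big(B+L_i+\sqrt{L_i^2+2L_iB}\Big).$$
Security is free precisely when $B=o(\log T)$. We also find the exact additional regret when Alice does attack.
- **Bernoulli arms.** Every asymptotically optimal learner, including KL-UCB and Thompson sampling, can be steered to arm $a$ by flipping
$$(1+o(1))\,\frac{\sum_{i:\mu_i>\mu_a}\mu_i}{\log\frac1{1-\mu_a}}\,\log T$$
rewards. Against KL-UCB no smaller constant suffices.
- **Linear bandits in dimension $d$.** For large budgets, the regret per unit of budget is the 1-summing norm of a space built from the arms. It lies between $\sqrt{d-1}$ and $d-1$ on every nondegenerate instance.

Section 2 sets up the problem. Sections 3 and 4 give the attack and the defense, and Section 5 works out the examples. Related work and open questions follow in Sections 6 and 7. Proofs omitted from the main text are in the supplementary material.

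## 2 Preliminaries

**Worlds.** Outcomes lie in a compact metric space $\mathcal X$. Let $\mathcal P$ be the compact space of laws on $\mathcal X$ with the weak topology. Fix a closed set $\mathcal D\subseteq\mathcal P$ and a continuous mean reward $\mu:\mathcal D\to[-\infty,\infty]$. A *world* is a vector $m\in\mathcal D^K$ with finite means. Bob knows the horizon $T$ and a class $\mathcal M$ that contains the world.

For bounded or discrete rewards, take $\mathcal X\subseteq[0,1]$ and $\mathcal D=\mathcal P$. For the model of [1], take $\mathcal X=[-\infty,\infty]$, and let $\mathcal D$ consist of the $\sigma^2$-sub-Gaussian laws and the point masses at $\pm\infty$. One may also restrict to Gaussian laws of variance $\sigma^2$.

**Attacks.** Turning $x$ into $y$ costs $c(x,y)\in[0,\infty]$, where $c$ is lower semicontinuous and vanishes exactly when $x=y$. Examples are $|x-y|$ as in [1], $(x-y)^2$, and $\mathbb 1\{x\ne y\}$. Infinite values forbid an alteration. An attack has *budget* $B$ if $\sum_t c(X_t,Y_t)\le B$ always. Alice may randomize, and she may know the world and Bob's algorithm.

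> **Algorithm 1: The protocol.** For $t=1,\dots,T$:
> 1. Bob selects $I_t\in[K]$.
> 2. The world draws $X_t\sim m_{I_t}$.
> 3. Alice sees $I_t$, $X_t$ and the past, and selects $Y_t\in\mathcal X$.
> 4. Bob sees only $Y_t$.

Let $N_i$ be the total number of pulls of arm $i$. Write $\mu^*=\max_i\mu(m_i)$ and $\Delta_i=\mu^*-\mu(m_i)$. The regret is $R_T=\sum_i\Delta_iN_i$. When $m$ has a unique best arm, we call it $*$. Unless an attack is indicated, $\mathbb P_m$ and $\mathbb E_m$ refer to an unattacked run.

Let $W(Q,P)$ be the minimum of $\mathbb E\,c(X,Y)$ over couplings of $X\sim Q$ and $Y\sim P$. The minimum is attained. Both $W$ and $\mathrm{KL}$ are jointly convex, jointly lower semicontinuous, and zero exactly on the diagonal [22, 23].

**Security requirements.** Fix a scale $\ell=\ell_T$ with $\log T\le\ell=O(T^{1-\delta})$ for some $\delta>0$, such that $\alpha_0=\lim(\log T)/\ell$ exists.

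A *threat* is a tuple $(\nu,a,\alpha,\beta)$, where $\nu\in\mathcal M$, arm $a$ is suboptimal in $\nu$, and $\alpha,\beta\ge0$. Bob *withstands* it if, for every $\tau\in(0,1)$,
$$
\sup_{\text{attacks with budget }\tau\beta\ell}\ \mathbb P_\nu(N_a\ge T/2)=o\big(e^{-\tau\alpha\ell}\big).
$$

A *requirement* $\mathcal S$ is a set of threats whose $\alpha$ and $\beta$ are at most a constant $\Lambda$. For every $\nu$ and every suboptimal $a$, it must contain a threat with $\alpha\ge\alpha_0$. With $\beta=0$ and $\alpha=\alpha_0$, this asks only for what low regret already implies.

A requirement is *uniform* if it consists of all threats with $(\alpha,\beta)$ in a given compact set $S$. For example, let $\ell=\log T$. Then $S=\{(1,0),(0,b)\}$ asks that attacks cheaper than $b\log T$ fail with probability tending to one. A curve $S$ prescribes how security degrades as an unknown budget grows.

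**Two baselines.** There are two familiar ways to make Bob mistake $\nu$ for $m$. The oracle attack of [1] pays for the whole difference between the worlds. The argument of Lai and Robbins pays nothing and waits for a rare sample. Each forces Bob to explore, but neither is tight in general. This leaves the following question.

> **What is the least regret of a Bob who meets a given requirement?**

## 3 Alice's Attack on Any Bob

Let $m$ have a unique best arm $*$, and let $\eta=(\eta_i)_{i\ne*}$ have positive entries. A threat $(\nu,a,\alpha,\beta)$ *imitates $m$ at $\eta$* if $a=*$, $\nu_*=m_*$, and there are $Q_i\in\mathcal P$ with
$$
\sum_{i\ne*}\eta_i\,\mathrm{KL}(Q_i\|\nu_i)\le\alpha,
\qquad
\sum_{i\ne*}\eta_i\,W(Q_i,m_i)\le\beta. \tag{1}
$$
Define
$$
V(m,\mathcal S)=\inf\Big\{\sum_{i\ne*}\eta_i\Delta_i:\ \text{no threat in $\mathcal S$ imitates $m$ at $\eta$}\Big\}. \tag{2}
$$

Given $\eta$ and $Q$, the *transport attack* works as follows. Let $\kappa_i(\cdot\mid x)$ be the conditional law of $Y$ given $X=x$ in an optimal coupling of $Q_i$ and $m_i$. On the first $\lfloor\eta_i\ell\rfloor$ pulls of each arm $i\ne*$, Alice delivers a draw from $\kappa_i(\cdot\mid X_t)$. She alters nothing else, and she stops for good if an alteration would exceed her budget. The kernel is designed for $Q_i$, although the outcomes come from $\nu_i$.

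**Theorem 1.** *Suppose Bob withstands every threat in $\mathcal S$. Let $m\in\mathcal M$ have a unique best arm. Then $\mathbb P_m(R_T\le v\ell)\to0$ for every $v<V(m,\mathcal S)$. In particular,*
$$\liminf_{T\to\infty}\ \mathbb E_mR_T/\ell\ \ge\ V(m,\mathcal S).$$

The feasible set in (2) need not be convex, because Alice can move her budget between arms (see Section 5). A randomized Bob may therefore have infeasible expected pull counts, and the usual argument through expectations does not apply. We work instead with the events
$$E_\eta=\{N_i\le\eta_i\ell\text{ for all }i\ne*\}.$$

**Lemma 1.** *Suppose $(\nu,*,\alpha,\beta)$ imitates $m$ at $\eta/\tau^2$, where $0<\tau<1$. Under the transport attack with counts $\lfloor\eta_i\ell\rfloor$ and budget $\tau\beta\ell$, every Bob satisfies*
$$
\mathbb P^{\rm attack}_\nu(E_\eta)\ \ge\ e^{-\tau\alpha\ell}\big(\mathbb P_m(E_\eta)-o(1)\big).
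$$
*Hence $\mathbb P_m(E_\eta)\to0$ if Bob withstands this threat.*

*Proof of Theorem 1.* We may assume $v\ge0$. Choose $\epsilon>0$ and $\tau<1$ with $(v+\epsilon\sum_i\Delta_i)/\tau^2<V(m,\mathcal S)$. On the event $R_T\le v\ell$, round each $N_i/\ell$, $i\ne*$, up to a positive multiple of $\epsilon$. This covers the event by finitely many $E_\eta$, whose vectors $\eta$ do not depend on $T$ and satisfy
$$\sum_i\eta_i\Delta_i\le v+\epsilon\sum_i\Delta_i .$$
For each of them, $\eta/\tau^2$ costs less than $V(m,\mathcal S)$, so some threat imitates $m$ there. Lemma 1 and a union bound finish the proof. ∎

## 4 Bob's Defense against Any Alice

Bob trusts an arm only when no affordable combination of chance and tampering explains his data.

Fix a slack $h=h_T\to\infty$ with $h=o(\ell)$. Fix also $\omega=\omega_T\to\infty$, growing as slowly as we like, with $\omega\le\log\ell$. Enlarging $h$ only strengthens the guarantees below, so we assume $h\ge\max\{1,|\log T-\alpha_0\ell|\}$.

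Let $g_1=0,g_2,\dots$ be dense in $C(\mathcal X)$, and write $Pg=\int g\,dP$. Put $k=\lceil\ell\rceil$ and $h'=h+K\log k=o(\ell)$. Define
$$
\mathrm{KL}_k(Q\|P)=\max_{j\le k}\{Qg_j-\log Pe^{g_j}\}.
$$
These functions are nonnegative and continuous. By the Donsker–Varadhan formula [23], they increase to $\mathrm{KL}$ as $k\to\infty$. Consequently,
$$
k_n\to\infty,\ Q_n\to Q,\ P_n\to P
\quad\Longrightarrow\quad
\liminf_n\mathrm{KL}_{k_n}(Q_n\|P_n)\ge\mathrm{KL}(Q\|P). \tag{3}
$$

**An index policy.** The policy *Transport-UCB*$(\alpha,\beta)$ pulls each arm once and then always pulls an arm of largest index. An arm with $n$ pulls and observed empirical law $P$ has index
$$
\max\big\{\mu(p):\ p\in\mathcal D,\ Q\in\mathcal P,\ \ n\,\mathrm{KL}_k(Q\|p)\le\alpha\ell+h',\ \ n\,W(Q,P)\le\beta\ell+h'\big\},
$$
where $\max\emptyset=-\infty$.

**The general defense.** Let $\overline{\mathcal S}$ be the closure of $\mathcal S$ in $\mathcal D^K\times[K]\times[0,\Lambda]^2$. Definitions (1) and (2) apply to it unchanged. Counts $n$ and empirical laws $P\in\mathcal P^K$ *certify* arm $a$ if there are no $(\nu,a,\alpha,\beta)\in\overline{\mathcal S}$ and $Q\in\mathcal P^K$ with
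$$
\sum_{i=1}^K n_i\,\mathrm{KL}_k(Q_i\|\nu_i)\le\alpha\ell+h',
\qquad
\sum_{i=1}^K n_i\,W(Q_i,P_i)\le\beta\ell+h'. \tag{4}
$$

Metrize $\mathcal P^K$ by
$$\operatorname{dist}(P,P')=\sum_{i,j}2^{-j}\frac{|P_ig_j-P_i'g_j|}{1+\|g_j\|_\infty}.$$
Set $n_0=\lceil\sqrt{h\ell}\rceil$ and
$$
\rho=\ell^{-1/8}+\sup\Big\{\operatorname{dist}(P,P'):\sum_iW(P_i,P_i')\le h/n_0\Big\}.
$$
Then $n_0=o(\ell)$. Since $h/n_0\to0$, compactness and lower semicontinuity give $\rho\to0$.

> **Algorithm 2: Bob's defense.**
> 1. Pull each arm $n_0$ times, obtaining empirical laws $P^0$.
> 2. Let $\hat m$ be the first member of a fixed dense sequence in $\mathcal M$ with $\operatorname{dist}(\hat m,P^0)<\rho$. Let $\hat a$ be a best arm of $\hat m$.
> 3. Consider the integer vectors $n\in[n_0,\omega\ell]^K$ such that $(n,P)$ certifies $\hat a$ for all $P$ with $\operatorname{dist}(P,P^0)\le2\rho$. Choose one that minimizes $\sum_in_i\Delta_i(\hat m)$.
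> 4. Pull each arm $i$ another $n_i$ times. If these new data certify $\hat a$, commit to $\hat a$ for all remaining rounds.
> 5. If they do not, or if step 2 or 3 has no candidate, run Transport-UCB$(\Lambda,\Lambda)$ afresh.

The set of $P$ for which (4) is solvable is closed, so these rules are measurable.

**Theorem 2.** *For every requirement $\mathcal S$, Algorithm 2 has the following properties.*

*(i) Let $(\nu,a,\alpha,\beta)\in\mathcal S$. For all large $T$ and every attack with budget $\beta\ell+h$,*
$$\mathbb P_\nu(N_a>2\omega\ell)\le2e^{-\alpha\ell-h}.$$
*In particular, Bob withstands every threat in $\mathcal S$.*

*(ii) Let $m\in\mathcal M$ have a unique best arm. Without an attack, and uniformly over attacks with budget $h$,*
$$\mathbb E_mR_T\le\big(V(m,\overline{\mathcal S})+o(1)\big)\ell .$$

Call $m$ *regular* if it has a unique best arm and $V(m,\overline{\mathcal S})=V(m,\mathcal S)$. At regular worlds, Theorems 1 and 2 match.

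**Proposition 1.** *Let $\mathcal S$ be uniform. A world $m\in\mathcal M$ with a unique best arm is regular in each of the following cases.*

*(a) $\mathcal M$ is finite.*

*(b) $\mathcal M$ is closed and convex, $\mu$ is affine, $c$ is bounded, and $\max\{\mu(\nu_i):\nu\in\mathcal M,\ \nu_*=m_*\}\ne\mu^*$ for every $i\ne*$.*

*(c) $\mathcal M=\{(\mathcal N(\langle\phi_i,\theta\rangle,\sigma^2))_{i\le K}:\theta\in\mathbb R^d\}$ and $c(x,y)=|x-y|$.*

The main special case is a known budget $B=B_T=O(T^{1-\delta})$ for which $B/\log T$ converges in $[0,\infty]$. Set
$$\ell=\log T+B,\qquad\alpha=\lim(\log T)/\ell,\qquad\beta=1-\alpha. \tag{5}$$
Let $\mathcal S_B$ be the uniform requirement with $S=\{(\alpha,\beta)\}$. Call Bob *$B$-robust* if, in each world and for each $p>0$, his expected regret under the worst attack with budget $B$ is $O(\ell T^p)$. For $B=0$ this is the usual notion of consistency.

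**Corollary 1.** *At every regular world $m$, every $B$-robust Bob has*
$$\mathbb E_mR_T\ge\big(V(m,\mathcal S_B)-o(1)\big)(\log T+B).$$
*Algorithm 2 attains this bound at all regular worlds simultaneously. It is $B$-robust, with expected regret $O(\omega\ell)$ under every attack with budget $B$.*

When $B=o(\log T)$, condition (1) forces $Q_i=m_i$, and $V$ is the Graves–Lai constant. In that case $B\le h$, so Bob keeps this constant even while he is attacked.

The proof of Theorem 2 uses three lemmas. Let $\hat Q_{i,n}$ be the empirical law of the first $n$ true outcomes of arm $i$. The first lemma bounds what chance can do.

**Lemma 2.** *In a world $\nu$, for fixed counts $n_i$ and $z\ge0$, each of the following events has probability at most $e^{-z}$:*
$$
\sum_in_i\,\mathrm{KL}_k(\hat Q_{i,n_i}\|\nu_i)>z+K\log k,
\qquad
\sup_{i,n}\ n\,\mathrm{KL}_k(\hat Q_{i,n}\|\nu_i)>z+K\log k .
$$

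The second shows that step 5 is safe.

**Lemma 3.** *For every world and all $\alpha,\beta\ge0$, there is a constant $A$ with the following property. For large $T$ and every attack with budget $\beta\ell+h$, Transport-UCB$(\alpha,\beta)$ pulls each suboptimal arm at most $A\ell$ times, with probability at least $1-e^{-\alpha\ell-h}$.*

The third shows that every feasible point of (2) yields a certificate.

**Lemma 4.** *Suppose no member of $\overline{\mathcal S}$ imitates $m$ at $\eta$. Then there is a constant $J$ such that, for large $T$, the counts $n_*=\lceil J\ell\rceil$ and $n_i=\lceil\eta_i\ell\rceil$, $i\ne*$, certify $*$ for every $P$ with $\operatorname{dist}(P,m)\le3\rho$.*

*Proof of Theorem 2.* (i) Condition on step 1, which fixes the counts of step 4. Let $\hat Q$ and $P$ be the empirical laws of the true and delivered outcomes in step 4. Pairing each true outcome with its delivered value gives
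$$\sum_in_iW(\hat Q_i,P_i)\le\beta\ell+h.$$
By Lemma 2, $Q=\hat Q$ also satisfies the first inequality of (4), except with probability $e^{-\alpha\ell-h}$. Bob therefore commits to $a$ with at most this probability. If he does not commit to $a$, Lemma 3 gives $N_a\le n_0+\omega\ell+A\ell\le2\omega\ell$, except with probability $e^{-\Lambda\ell-h}$.

(ii) Fix $\eta$ feasible for $V(m,\overline{\mathcal S})$. Steps 1 and 4 each use at least $\sqrt\ell$ samples per arm. So in each step, the true empirical laws have expected distance at most $K\ell^{-1/4}$ from $m$. By Markov's inequality, each such distance is below $\ell^{-1/8}$ outside an event $F$ of probability at most $2K\ell^{-1/8}$. Outside $F$, the definition of $\rho$ puts the delivered empirical laws at distance less than $\rho$ from $m$.

Suppose $F$ does not occur. Then $\hat m$ exists and $\operatorname{dist}(\hat m,m)<2\rho$. For large $T$ it follows that $\hat a=*$ and $\Delta_i(\hat m)=(1+o(1))\Delta_i$. By Lemma 4, step 3 has a candidate of cost $(1+o(1))\ell\sum_i\eta_i\Delta_i$. The data of step 4 lie within $2\rho$ of $P^0$, so Bob commits to $*$. Hence
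$$R_T\le O(n_0)+(1+o(1))\,\ell\sum_i\eta_i\Delta_i .$$

It remains to account for $F$. By (i) and $\alpha_0\ell+h\ge\log T$, the regret is $O(\omega\ell)$ except with probability $2K/T$. So $F$ contributes $O(\omega\ell^{7/8})+O(1)=o(\ell)$ to the expectation. Taking the infimum over $\eta$ completes the proof. ∎

**Regret during an attack.** For unstructured bandits we can also determine the damage done by a large attack. Keep the notation (5), and fix $m$ with a unique best arm. For $q\in\mathcal P$ and $\gamma\ge0$, define
$$
\begin{aligned}
\xi(q)&=\sup\{x>0:\ \exists\,p\in\mathcal D,\,Q\in\mathcal P\text{ with }\mu(p)\ge\mu^*,\ x\,\mathrm{KL}(Q\|p)\le\alpha,\ xW(Q,q)\le\beta\},\\
\xi_i(\gamma)&=\sup\{x>0:\ \exists\,q\in\mathcal P\text{ with }x\le\xi(q),\ xW(m_i,q)\le\gamma\},\\
V_\gamma(m)&=\sup\Big\{\sum_{i\ne*}\Delta_i\,\xi_i(\gamma_i):\ \gamma_i\ge0,\ \sum_i\gamma_i\le\gamma\Big\},
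\end{aligned}
$$
with $\sup\emptyset=0$. We consider two unstructured models.

- In the *bounded model*, $1\in\mathcal X\subseteq[0,1]$, $\mathcal M=\mathcal P^K$, and $c$ is bounded. Optimality is assessed at worlds with $\mu^*<1$.
- In the *Gaussian model*, the arms have variance $\sigma^2$ and arbitrary means, and $c(x,y)=|x-y|$.

**Theorem 3.** *Let $C=C_T\le B$ with $C/\ell\to\gamma$.*

*(i) For any $\mathcal D$ and $c$, Transport-UCB$(\alpha,\beta)$ is $B$-robust. Without knowing $C$, it has expected regret at most $(V_\gamma(m)+o(1))\ell$ under every attack with budget $C$.*

*(ii) In the bounded and Gaussian models, $V_0(m)=V(m,\mathcal S_B)$. Suppose a $B$-robust Bob attains $V_0$ without an attack at all the worlds considered. Then in each of them, some attack with budget $C$ causes him expected regret at least $(V_\gamma(m)-o(1))\ell$.*

In these models, Transport-UCB is thus optimal without an attack. Among such learners, it is also optimal under attacks of every size up to $B$.

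## 5 Examples

**Gaussian arms.** Put $L_i=\sigma^2\log T/\Delta_i$ and $f_i(b)=b+L_i+\sqrt{L_i^2+2L_ib}$.

**Corollary 2.** *In the Gaussian model, the least unattacked regret of a $B$-robust learner is $(1+o(1))\sum_{i\ne*}f_i(B)$. Among learners that attain it in all worlds with a unique best arm, the least worst-case regret under budget $C\le B$ is*
$$(1+o(1))\max_{C_i\ge0,\ \sum_iC_i\le C}\ \sum_{i\ne*}f_i(B+C_i).$$
*Both upper bounds remain valid for all $\sigma^2$-sub-Gaussian arms.*

For $B\gg\log T$, the last expression is $(1+o(1))((K-1)B+C)$. For $B$ of order $\log T$, we have $f_i(B)>B+2L_i$. The combination of chance and tampering therefore costs Bob strictly more than the two baselines added together.

**Bernoulli arms.** Here $\mathcal X=\{0,1\}$, and Alice pays one unit per flip. Call a consistent Bob *efficient* if he attains the Lai–Robbins constant whenever the means lie in $(0,1)$ and the best arm is unique. KL-UCB and Thompson sampling are efficient [20, 21].

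**Corollary 3.** *Let the means $\mu_i\in(0,1)$ be distinct, let $a$ be a suboptimal target, and set*
$$s=\frac{\sum_{i:\mu_i>\mu_a}\mu_i}{\log\frac1{1-\mu_a}}.$$
*If $b>s$, a single attack with budget $b\log T$ makes every efficient Bob pull $a$ in $T-O(\log T)$ rounds, with probability tending to one. If $b<s$, then against KL-UCB, $\mathbb P(N_a\ge T/2)\to0$ uniformly over attacks with budget $b\log T$.*

**Linear bandits.** Consider case (c) of Proposition 1. Suppose the $\phi_i$ span $\mathbb R^d$ with $d\ge2$, and $\phi_*\ne0$. For $i\ne*$, let $v_i$ be the projection of $\phi_i/\Delta_i$ onto $\phi_*^\perp$. Define
$$
\pi=\min\Big\{\sum_iw_i:\ w\ge0,\ \ \sum_iw_i|\langle v_i,u\rangle|\ge\max_i|\langle v_i,u\rangle|\ \text{ for all }u\in\phi_*^\perp\Big\}. \tag{6}
$$

**Corollary 4.** *If $B/\log T\to\infty$, the least unattacked regret of a $B$-robust learner is $(\pi+o(1))B$. Moreover,*
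$$\sqrt{d-1}\le\pi\le d-1 .$$
*The upper bound is attained, and the lower bound is attained up to a factor $\sqrt2$.*

Formula (6) is Pietsch's description of the 1-summing norm of the identity on $\phi_*^\perp$, normed by $\max_i|\langle v_i,u\rangle|$. The bounds on $\pi$ are classical facts about that norm [25]. The known $\Omega(dB)$ lower bound [8] concerns a worst-case instance. Corollary 4 gives the price of each instance and shows that none costs less than $\sqrt{d-1}\,B$.

**Nonconvexity.** For Gaussian $m$ and $\nu$ with cost $|x-y|$, the laws $Q_i$ in (1) may be taken Gaussian, by (8) below. With $\delta_i=\mu(\nu_i)-\mu(m_i)$, condition (1) then asks for numbers $z_i$ such that
$$\sum_i\eta_i(\delta_i-z_i)^2\le2\sigma^2\alpha,\qquad\sum_i\eta_i|z_i|\le\beta.$$
Take $2\sigma^2\alpha=\beta=1$ and $(\delta_1,\delta_2)=(2,3/4)$. There is no solution if $\eta_1>1$ or $\eta_2>4$, so $(1.01,0.04)$ and $(0.01,4.04)$ are both safe against this threat. At their midpoint, $z_i=\delta_i-0.61$ is a solution.

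## 6 Related Work

The attack model and the names Alice and Bob come from Jun et al. [1]. Liu and Shroff [5] studied attacks on unknown learners. Rangi et al. [6] obtained logarithmic-order attack costs for bounded rewards. Zuo [7] found the cost of attacking UCB and Thompson sampling with unbounded alterations, up to $\log\log T$ factors. Defenses against an attacker who sees the arm include [8–11]. They give corruption terms of order $KB$ or $dB$, up to logarithms, with matching worst-case lower bounds. They do not identify instance-wise constants.

A different line of work makes the attacker move before seeing the arm [12, 13]. The idea of widening confidence intervals by the budget already appears in [12]. In that weaker model, Jin and Zhou [14] attain the Gaussian Lai–Robbins constant under corruption $o(\log T)$, without knowing the budget. Agrawal et al. [15] obtain exact Gaussian asymptotics when each reward is replaced independently with a fixed probability. Their adversary does not choose where to spend a budget.

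Several ingredients of our proofs have earlier sources. Barni and Tondi [16] combined large deviations with optimal transport for fixed-sample testing under attack. Dupuis and Mao [17] studied divergences that interpolate between relative entropy and transport cost. Azize et al. [18] used a double change of environment, and a mixture of relative entropy and total variation, for differentially private Bernoulli bandits. Lemma 1 is close to their argument in spirit. The outline of Algorithm 2 (estimate, test, then commit or fall back) follows Dong and Ma [19], who work without an attacker.

## 7 Conclusions and Future Work

We characterized the regret that a bandit learner must accept in order to withstand an attacker who sees the chosen arm. The value is given by one program, which contains the Graves–Lai bound and the oracle attack as its two extremes.

Several questions remain.

- Our results are asymptotic, concern finitely many arms, and let Bob know $T$. An anytime defense would have to track a nonconvex feasible set.
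- Algorithm 2 is not computationally efficient in general.
- For structured classes, we bound the regret during a full-budget attack only by $O(\omega\ell)$. An analogue of Theorem 3 for these classes is open.

## References

[1] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[2] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[3] A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.

[4] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

[5] F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.

[6] A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI, 2022.

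[7] S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024.

[8] I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.

[9] J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.

[10] X. Wang et al. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859.

[11] Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243.

[12] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[13] J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

[14] T. Jin, H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118.

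[15] S. Agrawal, T. Mathieu, D. Basu, O.-A. Maillard. CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. arXiv:2309.16563.

[16] M. Barni, B. Tondi. Source distinguishability under distortion-limited attack: An optimal transport perspective. *IEEE Trans. Inf. Forensics Secur.*, 2016.

[17] P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM: COCV*, 2022.

[18] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.

[19] K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.

[20] A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.

[21] E. Kaufmann, N. Korda, R. Munos. Thompson sampling: An asymptotically optimal finite-time analysis. ALT, 2012.

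[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[23] P. Dupuis, R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[24] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[25] J. Diestel, H. Jarchow, A. Tonge. *Absolutely Summing Operators*. Cambridge, 1995.

## Supplementary Material

Throughout, we draw the true outcomes in advance. The $j$-th pull of arm $i$ yields $X_{ij}$, and these variables are independent.

### A. Details on the attack

**Proof of Lemma 1.** Let $n_i=\lfloor\eta_i\ell\rfloor$. For $i\ne*$ and $j\le n_i$, draw $Y_{ij}\sim\kappa_i(\cdot\mid X_{ij})$ independently. Put $Y_{ij}=X_{ij}$ for all other pairs. Let $\mathbb P$ be the joint law of these variables and Bob's random seed in world $\nu$.

Let $E'$ be the event that Bob, when fed the array $Y$, pulls each arm $i\ne*$ at most $n_i$ times. This event depends only on his seed, the outcomes of arm $*$, and the $Y_{ij}$ with $i\ne*$ and $j\le n_i$. Define
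$$
Z=\sum_{i\ne*}\sum_{j\le n_i}\log\frac{dQ_i}{d\nu_i}(X_{ij}),
\qquad
H=\sum_{i\ne*}\sum_{j\le n_i}c(X_{ij},Y_{ij}),
$$
and let $G=\{Z\le\tau\alpha\ell,\ H\le\tau\beta\ell\}$. On $E'\cap G$, Alice never exceeds her budget, so $E_\eta$ occurs in the attacked run.

Define $\tilde{\mathbb P}$ by $d\tilde{\mathbb P}=e^Z\,d\mathbb P$. Under $\tilde{\mathbb P}$, the variables $X_{ij}$ that appear in $Z$ have law $Q_i$. The corresponding $Y_{ij}$ are then independent with law $m_i$. Since $\nu_*=m_*$, we get $\tilde{\mathbb P}(E')=\mathbb P_m(E_\eta)$.

The summands of $Z$ and $H$ are integrable under $\tilde{\mathbb P}$. By the law of large numbers, in probability,
$$
Z/\ell\to\sum_i\eta_i\mathrm{KL}(Q_i\|\nu_i)\le\tau^2\alpha,
\qquad
H/\ell\to\sum_i\eta_iW(Q_i,m_i)\le\tau^2\beta .
$$
If $\alpha=0$ then $Z=0$ almost surely, and if $\beta=0$ then $H=0$ almost surely under $\tilde{\mathbb P}$. In every case $\tilde{\mathbb P}(G)\to1$. Therefore
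$$
\mathbb P(E'\cap G)\ge e^{-\tau\alpha\ell}\,\tilde{\mathbb P}(E'\cap G)\ge e^{-\tau\alpha\ell}\big(\mathbb P_m(E_\eta)-o(1)\big).
$$
The last assertion follows because $E_\eta$ implies $N_*\ge T-O(\ell)\ge T/2$ for large $T$. ∎

### B. Details on the defense

**Proof of Lemma 2.** The process
$$M_{i,n}=\sum_{j\le k}\exp\big(n\,\hat Q_{i,n}g_j-n\log\nu_ie^{g_j}\big)$$
is a nonnegative martingale in $n$ with mean $k$. It dominates $\exp(n\,\mathrm{KL}_k(\hat Q_{i,n}\|\nu_i))$. The first bound is Markov's inequality for $\prod_iM_{i,n_i}$, which has mean $k^K$. The second follows from Ville's maximal inequality, a union bound over arms, and $Kk\le k^K$ for $k\ge2$. ∎

**Proof of Lemma 3.** Call the world $m$. By Lemma 2, with probability at least $1-e^{-\alpha\ell-h}$ we have $n\,\mathrm{KL}_k(\hat Q_{i,n}\|m_i)\le\alpha\ell+h'$ for all $i$ and $n$. Call this event $G$. On $G$, the pair $(p,Q)=(m_i,\hat Q_{i,n})$ is always feasible in the index of arm $i$. So the largest index is always at least $\mu^*$.

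Suppose a suboptimal arm $i$ is pulled when it has $n\ge1$ samples with observed empirical law $P$. Let $C_i\le\beta\ell+h$ be the total that Alice spends on this arm. Then there are $p\in\mathcal D$ and $Q\in\mathcal P$ with
$$
\mu(p)\ge\mu^*,\quad
n\,\mathrm{KL}_k(Q\|p)\le\alpha\ell+h',\quad
nW(Q,P)\le\beta\ell+h',\quad
nW(\hat Q_{i,n},P)\le C_i. \tag{7}
$$

If no constant $A$ worked, (7) would hold on $G$ along a sequence with $T\to\infty$ and $n/\ell\to\infty$. Pass to a subsequence on which $p$, $Q$, $P$ and $\hat Q_{i,n}$ converge. By (3), lower semicontinuity of $W$ and the definition of $G$, all four limits equal $m_i$. Continuity of $\mu$ then gives $\mu(m_i)\ge\mu^*$, a contradiction. ∎

**Proof of Lemma 4.** Suppose not. Then for each integer $J$ there are a horizon $T_J\ge J$, laws $P^J$ within $3\rho$ of $m$, a member $(\nu^J,*,\alpha^J,\beta^J)$ of $\overline{\mathcal S}$, and laws $Q^J$ satisfying (4). We have $P^J\to m$. Pass to a subsequence on which the other objects converge to $(\nu,*,\alpha,\beta)\in\overline{\mathcal S}$ and $Q$.

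Divide (4) by $\ell$ and drop the nonnegative terms of arm $*$. By (3) and lower semicontinuity of $W$, the limits satisfy (1). Keeping only the terms of arm $*$ instead shows that $\mathrm{KL}_k(Q^J_*\|\nu^J_*)$ and $W(Q_*^J,P_*^J)$ are $O(1/J)$. Hence $\nu_*=Q_*=m_*$. The limit thus imitates $m$ at $\eta$, a contradiction. ∎

**Proof of Proposition 1.** In case (a), $\mathcal S$ is closed. For (b) and (c) we prove the following claim: if $(\nu,*,\alpha,\beta)\in\overline{\mathcal S}$ imitates $m$ at $\eta/\tau$ with $\tau<1$, then a member of $\mathcal S$ imitates $m$ at $\eta$. The claim gives $V(m,\overline{\mathcal S})\le V(m,\mathcal S)/\tau$ for all $\tau<1$, and $V(m,\mathcal S)\le V(m,\overline{\mathcal S})$ is immediate.

At $\eta$, the two sums in (1) are at most $\tau\alpha$ and $\tau\beta$. We have $(\alpha,\beta)\in S$, and some $i\ne*$ has $\mu(\nu_i)\ge\mu^*$. In particular $\nu\ne m$, so $\alpha$ and $\beta$ are not both zero.

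In case (b), $\nu\in\mathcal M$. The hypothesis then supplies $\nu^\circ\in\mathcal M$ with $\nu^\circ_*=m_*$ and $\mu(\nu^\circ_i)>\mu^*$. Arm $*$ is suboptimal in $\nu^s=(1-s)\nu+s\nu^\circ$ for $0<s<1$.

- If $\alpha>0$, keep $Q$. Each relative entropy grows by at most $-\log(1-s)$.
- If $\alpha=0$, then $Q_j=\nu_j$. Replace it by $\nu^s_j$. Each transport cost grows by at most $s\sup c$.

In case (c), no $\nu_j$ is a point mass at $\pm\infty$, since one of the sums in (1) would then be infinite. The mean vectors of $\mathcal M$ form a closed subspace, so $\nu\in\mathcal M$. Write its parameter as $\theta+u$, where $\theta$ is the parameter of $m$. Then $\langle\phi_*,u\rangle=0$ and $\langle\phi_i,u\rangle\ge\Delta_i>0$. So $*$ is suboptimal in the world $\nu^s$ with parameter $\theta+(1+s)u$, for every $s>0$.

- If $\beta>0$, translate each $Q_j$ together with $\nu_j$. The relative entropies are unchanged, and the transport costs grow by $O(s)$.
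- If $\beta=0$, then $Q_j=m_j$. The relative entropies grow by the factor $(1+s)^2$.

In all four cases, $(\nu^s,*,\alpha,\beta)\in\mathcal S$ imitates $m$ at $\eta$ for small $s$. ∎

**Proof of Corollary 1.** For $\tau<1$ and large $T$, we have $\tau\beta\ell\le B$. By Markov's inequality, a $B$-robust Bob has $\mathbb P_\nu(N_a\ge T/2)=O(\ell T^{p-1})$ under every attack with this budget. If $\alpha=0$, take $p<\delta$. If $\alpha>0$, then $\ell=O(\log T)$ and $e^{-\tau\alpha\ell}=T^{-\tau+o(1)}$, and we take $p<1-\tau$. In both cases Bob withstands $\mathcal S_B$, so Theorem 1 applies.

For the upper bounds, note that $h\ge|\log T-\alpha\ell|=|B-\beta\ell|$. Theorem 2(i) therefore covers budget $B$, with failure probability at most $2/T$ per arm. Theorem 2(ii) gives the constant. ∎

Theorem 3 needs one more fact: an optimal learner has predictable pull counts.

**Lemma 5.** *In the bounded and Gaussian models, $V(m,\mathcal S_B)=\sum_{i\ne*}\Delta_i\xi(m_i)=V_0(m)$. If a $B$-robust Bob attains this value at $m$, then without an attack $N_i/\ell\to\xi(m_i)$ in probability for every $i\ne*$.*

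*Proof.* Every member of $\overline{\mathcal S}_B$ that imitates $m$ has $\mu(\nu_i)\ge\mu^*$ for some $i\ne*$. So $\eta$ is feasible if $\eta_i>\xi(m_i)$ for all $i$.

Conversely, suppose $\eta_i<\xi(m_i)$ for some $i$. Take $p$ and $Q$ from the definition of $\xi(m_i)$ for some $x>\eta_i$, and replace only $m_i$ by $p$. This gives a member of $\overline{\mathcal S}_B$, because the mean of $p$ either exceeds $\mu^*$ or can be raised slightly. It imitates $m$ at $(x/\eta_i)\eta$. By the claim in the proof of Proposition 1, a member of $\mathcal S_B$ imitates $m$ at $\eta/\tau^2$ for some $\tau<1$. This proves the formula for $V=V(m,\mathcal S_B)$.

Now suppose $\mathbb E_mR_T/\ell\to V$. Theorem 1 shows that the negative part of $R_T/\ell-V$ tends to zero in mean, so $R_T/\ell\to V$ in probability. Hence, for a constant $J$, all suboptimal counts are at most $J\ell$ with probability tending to one. Apply Lemma 1 with $\eta_i<\xi(m_i)$ and $\eta_j=J$ for $j\ne i$. It gives $N_i/\ell\ge\xi(m_i)-o(1)$ in probability, for each $i\ne*$. Since the weighted sum converges to $\sum_i\Delta_i\xi(m_i)$, every term converges. ∎

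**Proof of Theorem 3.** (i) The event $G$ in the proof of Lemma 3 has probability at least $1-1/T$, and $R_T=O(\ell)$ on it. This proves robustness.

By the strong law of large numbers, there is a sequence $\epsilon_T\to0$ such that
$$G'=\Big\{\sup_{n\ge\sqrt\ell}\operatorname{dist}\big((\hat Q_{i,n})_i,m\big)\le\epsilon_T\Big\}$$
has probability tending to one. It suffices to show that $R_T\le(V_\gamma(m)+o(1))\ell$ uniformly on $G\cap G'$.

Take any sequence of runs in $G\cap G'$ with $T\to\infty$. Pass to a subsequence on which $N_i/\ell\to y_i$ and $C_i/\ell\to\gamma_i$ for all $i\ne*$. Then $\sum_i\gamma_i\le\gamma$. If $y_i>0$, apply (7) at the last pull of arm $i$. There $\hat Q_{i,n}\to m_i$, and along a further subsequence $p$ and $Q$ converge and $P\to q$. Taking limits gives $y_i\le\xi(q)$ and $y_iW(m_i,q)\le\gamma_i$. Thus $y_i\le\xi_i(\gamma_i)$, and so $\sum_i\Delta_iy_i\le V_\gamma(m)$.

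(ii) The first assertion is Lemma 5, and it also settles the case $\gamma=0$. Let $\gamma>0$, so that $\beta>0$, and fix a split $(\gamma_i)$. We construct a world $q$ with $q_*=m_*$.

If $\xi_i(\gamma_i)=\xi(m_i)$, put $q_i=m_i$ and $x_i=\xi(m_i)$. Otherwise, choose any $x_i$ strictly between these two numbers. We claim that some $q_i\in\mathcal D$ satisfies
$$\xi(q_i)=x_i,\qquad x_iW(m_i,q_i)<\gamma_i .$$

In the Gaussian model, a translate of $m_i$ has these properties, by the computation at the start of Section C. In the bounded model, there are $x'>x_i$ and $q'$ with $\xi(q')\ge x'$ and $x'W(m_i,q')\le\gamma_i$. Here $q'\ne m_i$, so $\gamma_i>0$. For a law $P$,
$$1/\xi(P)=\min\{y\ge0:\ \exists\,p,Q\text{ with }\mu(p)\ge\mu^*,\ \mathrm{KL}(Q\|p)\le\alpha y,\ W(Q,P)\le\beta y\}.$$
This function of $P$ is convex and lower semicontinuous. It is finite because $c$ is bounded and $\beta>0$. It is therefore continuous on the segment from $m_i$ to $q'$, and we choose $q_i$ on that segment with $\xi(q_i)=x_i$. Convexity gives $W(m_i,q_i)\le W(m_i,q')$, which proves the claim.

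Since $\xi(q_i)<\infty$, we have $\mu(q_i)<\mu^*$. So $q$ has the unique best arm $*$, and Lemma 5 gives $N_i/\ell\to x_i$ in the unattacked world $q$.

In world $m$, let Alice pass every outcome of arm $i$ through an optimal kernel from $m_i$ to $q_i$, while her budget lasts. Without the budget limit, Bob would see exactly the world $q$. By the law of large numbers, her cost divided by $\ell$ would tend in probability to $\sum_ix_iW(m_i,q_i)<\gamma$. So the limit is reached with probability tending to zero, and $R_T/\ell\to\sum_i\Delta_ix_i$ in probability. Take the supremum over the $x_i$ and the split. ∎

### C. Details on the examples

**The Gaussian computation.** Let $c(x,y)=|x-y|$, and write $\mu$ for the mean of any integrable law. For a $\sigma^2$-sub-Gaussian law $p$,
$$
|\mu(Q)-\mu(p)|\le\sigma\sqrt{2\,\mathrm{KL}(Q\|p)},
\qquad
|\mu(Q)-\mu(P)|\le W(Q,P). \tag{8}
$$
The first inequality is the transportation lemma [24]. Both are equalities when all the laws are Gaussian with variance $\sigma^2$.

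Let $x(\Delta,b)$ be the positive root of $\Delta x=b+\sigma\sqrt{2\alpha x}$. In the definitions of $\xi$ and $\xi_i$, finite transport costs and relative entropies exclude mass at $\pm\infty$. Chaining (8) along $p,Q,q,m_i$ gives
$$\xi_i(\gamma)\le x(\Delta_i,\beta+\gamma)$$
for all sub-Gaussian arms.

In the Gaussian model, the translate $q^s$ of $m_i$ by $s\in[0,\Delta_i)$ has $W(m_i,q^s)=s$ and $\xi(q^s)=x(\Delta_i-s,\beta)$. The latter is continuous and strictly increasing in $s$. It equals $\bar x=x(\Delta_i,\beta+\gamma)$ at $s=\gamma/\bar x$. Thus $\xi_i(\gamma)=\bar x$. Moreover, every $x$ with $\xi(m_i)<x<\bar x$ equals $\xi(q^s)$ for some $s$ with $xs<\gamma$, as used above.

**Proof of Corollary 2.** Solving the quadratic gives
$$\Delta\,x(\Delta,b)=b+\lambda+\sqrt{\lambda^2+2\lambda b},\qquad\lambda=\sigma^2\alpha/\Delta.$$
Insert this into Theorem 3 and Corollary 1, and multiply by $\ell$. ∎

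**Proof of Corollary 3.** Write $\mathrm{kl}$ for the Bernoulli relative entropy, so that $\mathrm{kl}(0,u)=\log\frac1{1-u}$.

Let $b>s$. On each arm better than $a$, Alice turns a 1 into a 0 with probability $1-\epsilon$, where $\epsilon<\mu_a$. While her budget lasts, Bob sees a Bernoulli world whose unique best arm is $a$. By Lemma 5 with $B=0$, every other arm is pulled $O(\log T)$ times in that world with probability tending to one, and $N_i/\log T\to1/\mathrm{kl}(\epsilon\mu_i,\mu_a)$ for each attacked arm. Her cost divided by $\log T$ therefore tends in probability to
$$\sum_{i:\mu_i>\mu_a}\frac{(1-\epsilon)\mu_i}{\mathrm{kl}(\epsilon\mu_i,\mu_a)} .$$
This is less than $b$ for small $\epsilon$.

Now let $b<s$. At time $t$, KL-UCB gives an arm with $n$ pulls and observed mean $p$ the index
$$\max\{u:n\,\mathrm{kl}(p,u)\le\log t+3\log\log t\}.$$
Take $\epsilon$ so small that $u=\mu_a+2\epsilon\le\mu_i-\epsilon$ for every better arm $i$. With probability tending to one, for all arms and all $n\ge\log\log T$, the first $n$ true rewards average within $\epsilon$ of their mean. Work on this event, and suppose $N_a\ge T/2$.

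At the last pull of $a$, its index is at most $u$ for large $T$. This follows from Pinsker's inequality, since Alice has flipped only $O(\log T)$ rewards. At that moment, each better arm $i$ must then have $p\le u$ and $n\,\mathrm{kl}(p,u)\ge\log(T/2)$. Convexity gives $\mathrm{kl}(p,u)\le(1-p/u)\,\mathrm{kl}(0,u)$, so
$$n(1-p/u)\ge\frac{\log(T/2)}{\mathrm{kl}(0,u)} .$$
In particular $n\ge\log\log T$. The number of flips on arm $i$ is therefore at least
$$n(\mu_i-\epsilon-p)\ \ge\ (\mu_i-\epsilon)\,n(1-p/u)\ \ge\ \frac{(\mu_i-\epsilon)\log(T/2)}{\mathrm{kl}(0,u)} .$$
For small $\epsilon$ and large $T$, the sum over the better arms exceeds $b\log T$, a contradiction. ∎

**Proof of Corollary 4.** Here $(\alpha,\beta)=(0,1)$, so $Q_i=\nu_i$ in (1). The relevant threats have parameter $\theta+u$, where $u\in\phi_*^\perp$ and $\max_i\langle v_i,u\rangle>1$. With $w_i=\eta_i\Delta_i$, such a threat imitates $m$ exactly when $\sum_iw_i|\langle v_i,u\rangle|\le1$. By scaling $u$ and changing its sign, feasibility in (2) is the constraint in (6). So $V=\pi$, and Corollary 1 applies by Proposition 1(c).

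For completeness we prove the bounds on $\pi$. Let $r=d-1$. The $v_i$ span the $r$-dimensional space $\phi_*^\perp$.

For the upper bound, choose $r$ of the $v_i$ with the largest absolute determinant. By Cramer's rule, every $v_j$ is a combination of them with coefficients in $[-1,1]$. Giving each chosen vector weight one is feasible, so $\pi\le r$.

For the lower bound, let $w$ be optimal and put $\Gamma=\sum_iw_iv_iv_i^\top$. Feasibility and the Cauchy–Schwarz inequality give $\langle v_j,u\rangle^2\le\pi\,u^\top\Gamma u$ for all $j$ and $u$. Thus $\Gamma$ is invertible on $\phi_*^\perp$. Taking $u=\Gamma^{-1}v_j$ gives $v_j^\top\Gamma^{-1}v_j\le\pi$. Therefore
$$r=\sum_jw_j\,v_j^\top\Gamma^{-1}v_j\le\pi^2 .$$

Finally, any spanning family $(v_i)$ in $\mathbb R^r$ arises from $\phi_*=\theta=e_d$ and $\phi_i=(v_i,0)$. The standard basis gives $\pi=r$. For the family $\{\pm1\}^r$, Khintchine's inequality with its sharp constant shows that the average of $|\langle v,u\rangle|$ is at least
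$$\|u\|_2/\sqrt2\ \ge\ \|u\|_1/\sqrt{2r}.$$
Since $\max_v|\langle v,u\rangle|=\|u\|_1$, uniform weights of total mass $\sqrt{2r}$ are feasible. ∎
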